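# THE RANGE OF RELAXATION PARAMETERS IN STRING-AVERAGING PROJECTION METHODS

Claude

*Autonomous unpublished manuscript*

The string-averaging scheme of Censor, Elfving and Herman solves every consistent convex feasibility problem in $\mathbf R^n$ when its relaxation parameters lie in $(0,2)$. We study how far this interval can be enlarged. If the number $m$ of sets is large, suitable fixed strings of lengths one and two allow all parameters in $(0,4-\varepsilon)$. For strings without repeated indices, 4 is the exact limiting bound as the weight carried by each set tends to zero, and no choice of strings and weights allows the common parameter 8. For $m\ge2$, the least number of strings needed to pass 2 is $m+1$. At the value 2 itself, we characterize the strings that solve all problems whose sets have intersecting relative interiors.

## 1. INTRODUCTION

Let $C_1,\ldots,C_m$ be closed convex subsets of $\mathbf R^n$ with nonempty intersection $C$. The *convex feasibility problem* asks for a point of $C$. We write $P_i$ for the orthogonal projection onto $C_i$, and

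$$R_ix=x+\theta_i(P_ix-x)\tag{1}$$

for its relaxation with a fixed parameter $\theta_i>0$.

The method of Censor, Elfving and Herman [5] is specified by *strings* of indices $I_t=(i^t_1,\ldots,i^t_{m(t)})$ and weights $\omega_t$, for $t=1,\ldots,M$. We call these data a *design*.

**Algorithmic Scheme**

*Initialization:* Choose any $x^{(0)}\in\mathbf R^n$.

*Iterative Step:* Set $x^{(k+1)}=Tx^{(k)}$, where

$$T=\sum_{t=1}^M\omega_tT_t,\qquad T_t=R_{i^t_{m(t)}}\cdots R_{i^t_1}.\tag{2}$$

Call $(\theta_1,\ldots,\theta_m)$ *admissible* for a design if the iterates converge to a point of $C$ for every $n$, every consistent problem and every starting point. The *relaxation bound* $\Theta$ of the design is the supremum of all $\vartheta$ such that every vector in $(0,\vartheta)^m$ is admissible. In these terms, [5, Theorem 2.2] says that $\Theta\ge2$.

For the sequential and the fully simultaneous designs, $\Theta=2$. One might expect the same of every design. When all parameters exceed 2, each $R_i$ can increase the distance to a solution, and (2) has no identity term to damp it. Nevertheless, averaging strings of different lengths can restore convergence.

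Define the *load* of a design by

$$\max_{1\le j\le m}\ \sum_{t:\,j\in I_t}\omega_t.$$

Our main results concern two cases.

**Case I: parameters below four.** For every $\varepsilon>0$ and all sufficiently large $m$, some design has $\Theta\ge4-\varepsilon$. It uses $O_\varepsilon(m)$ strings, each of length one or two, and has load $5/(4m)$.

**Case II: parameters above four.** Suppose, as in [5], that no string repeats an index. For every $\varepsilon>0$, all designs of sufficiently small load have $\Theta\le4+\varepsilon$, whatever the number and lengths of their strings. All designs, of any load, have $\Theta\le8$.

Section 2 proves these statements. Section 3 determines how many strings are needed to pass the value 2 and gives a criterion for convergence at that value. Section 4 compares the results with earlier work and states what remains open.

## 2. PROOFS OF CONVERGENCE AND DIVERGENCE

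The following assumptions apply to all of our theorems.

**Assumption 1.** The sets $C_i\subseteq\mathbf R^n$ are closed and convex, and $C\ne\emptyset$.

**Assumption 2.** The strings are nonempty, none repeats an index, and together they cover $\{1,\ldots,m\}$.

**Assumption 3.** The weights are positive and have sum one.

We use the projection inequality

$$\langle y-P_iy,\,y-p\rangle\ge\|y-P_iy\|^2,\qquad p\in C_i.\tag{3}$$

We also use a standard convergence test. Suppose that $\|x^{(k)}-c\|$ converges for every $c\in C$, and that $x^{(k)}-P_ix^{(k)}\to0$ for every $i$. Then the sequence has a cluster point in $C$. Taking this point as $c$ shows that the whole sequence converges to it.

### 2.1. Case I: Parameters Below Four

Consider a simple $d$-regular graph on $\{1,\ldots,m\}$. Its *graph design* consists of

- the strings $(i)$, each with weight $3/(4m)$;
- the strings $(i,j)$, for all ordered pairs of adjacent vertices, each with weight $1/(4md)$.

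This design has $(d+1)m$ strings and load $5/(4m)$.

**Theorem 2.1** *Let $0<\lambda<1/16$. Suppose that the adjacency matrix of the graph, divided by $d$, has norm at most $\lambda$ on the vectors with coordinate sum zero. Then all parameters satisfying*

$$0<\theta_i\le4-17\lambda,\qquad i=1,\ldots,m,$$

*are admissible for the graph design.*

**Proof.** Write $E$ for the mean over an index in $\{1,\ldots,m\}$, and $E_{i\sim j}$ for the mean over the neighbors of $j$. Put $h_i=\theta_i/4$ and $H=\max_ih_i<1$. For $m$-tuples of vectors, define

$$[\alpha,\beta]=E\,h_j\langle\alpha_j,\beta_j\rangle-\langle E\,h_j\alpha_j,\ E\,h_j\beta_j\rangle.$$

This symmetric bilinear form is positive semidefinite, by the Cauchy–Schwarz inequality and $Eh_j\le1$.

Fix $c\in C$ and translate the problem so that $c=0$. For the current iterate $x$, let

$$a_i=x-P_ix,\qquad g=E\,h_ia_i,\qquad A=E\,h_i\|a_i\|^2.$$

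A superscript $+$ denotes the same quantities at $x^+=Tx$. Note that $\|g\|^2\le A\le\|x\|^2$. We shall show that

$$W=\|x\|^2+8\|g\|^2-16\lambda A\tag{4}$$

does not increase.

*The first steps of the strings.* Put

$$y_i=R_ix=x-4h_ia_i,\qquad y=Ey_i=x-4g,\qquad w_i=y_i-y.$$

By (3) and the formula for the variance,

$$\|y\|^2\le\|x\|^2-8A+16\|g\|^2,\qquad E\|w_i\|^2\le16\,(HA-\|g\|^2).\tag{5}$$

Let $v_j=\frac12E_{i\sim j}w_i$ and $v=E\,h_jv_j$. Since $Ew_i=0$, the spectral hypothesis and (5) give

$$E\|v_j\|^2\le4\lambda^2A,\qquad\|v\|^2\le4\lambda^2A.\tag{6}$$

*The second steps.* For adjacent $i,j$, put $b_{ij}=y_i-P_jy_i$. Let

$$\beta_j=E_{i\sim j}\left(b_{ij}-\tfrac12w_i\right),\qquad b=E\,h_j\beta_j.$$

With the weights of the graph design, (2) becomes

$$x^+=y-E\left(h_jE_{i\sim j}b_{ij}\right)=y-(b+v).\tag{7}$$

By (3),

$$\langle b_{ij},y\rangle\ge\|b_{ij}\|^2-\langle b_{ij},w_i\rangle=\left\|b_{ij}-\tfrac12w_i\right\|^2-\tfrac14\|w_i\|^2.$$

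Average over $i\sim j$, multiply by $h_j\le1$, and average over $j$. Convexity of the squared norm and regularity of the graph yield

$$\langle b+v,y\rangle\ge E\,h_j\|\beta_j\|^2-\tfrac14E\|w_i\|^2.$$

Now expand the squared norm of (7). Using (5), (6) and $\|b+v\|^2\le2\|b\|^2+2\|v\|^2$, we obtain

$$\|x^+\|^2\le\|x\|^2+8\|g\|^2-8(1-H-\lambda^2)A-2[\beta,\beta].\tag{8}$$

*The next residuals.* Since $C_j$ is convex, it contains $p_j=E_{i\sim j}P_jy_i$. Our definitions give $p_j=y+v_j-\beta_j$, and hence

$$x^+-p_j=(\beta_j-b)-(v_j+v).$$

Apply (3) to $x^+$ and $p_j$, multiply by $h_j$, and average. By (6),

$$A^+\le[a^+,\beta]+4\lambda\sqrt{AA^+}.$$

Positive semidefiniteness gives

$$[a^+,\beta]\le[a^+,a^+]+\tfrac14[\beta,\beta]=A^+-\|g^+\|^2+\tfrac14[\beta,\beta].$$

The last two inequalities imply

$$8\|g^+\|^2\le2[\beta,\beta]+16\lambda(A+A^+).\tag{9}$$

*Conclusion.* Adding (8) and (9), we find

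$$W^+\le W-8(1-H-4\lambda-\lambda^2)A.$$

Here $1-H-4\lambda-\lambda^2\ge\lambda(1/4-\lambda)>0$. Also, $W\ge(1-16\lambda)\|x\|^2\ge0$. Along the iteration, therefore, $W$ converges, and $A$ and $g$ tend to zero. It follows that every $a_i$ tends to zero and, by (4), that $\|x^{(k)}-c\|$ converges. Since $c\in C$ was arbitrary, the convergence test applies. ∎

For the complete graph one may take $\lambda=1/(m-1)$. Thus an explicit design has

$$\Theta\ge4-\frac{17}{m-1},\qquad m\ge18.\tag{10}$$

To use only linearly many strings, we invoke Friedman's theorem [10]. For every even $d\ge4$, every $\epsilon>0$ and all large $m$, it provides a simple $d$-regular graph on $m$ vertices whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt{d-1}+\epsilon$. We may therefore take $\lambda=2/\sqrt d$ with $d$ large and fixed. This completes Case I.

### 2.2. Case II: Parameters Above Four

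In this subsection all parameters have a common value $\theta>2$. We call $\theta$ admissible if $(\theta,\ldots,\theta)$ is, and we put $s=\theta-1$.

Problems on the real line already restrict the lengths of the strings. For $0<u<1$, define

$$\gamma_0=1,\qquad\gamma_1=1-\theta u,\qquad\gamma_L=(1-u)\gamma_{L-1}+us^2\gamma_{L-2}\quad(L\ge2).\tag{11}$$

**Lemma 2.2** *If $\theta$ is admissible, then for every $0<u<1$,*

$$\sum_t\omega_t\gamma_{m(t)}\le1,\qquad\sum_t\omega_t(1-\theta u)^{m(t)}>-1.\tag{12}$$

**Proof.** Choose subsets of $\mathbf R$ independently, taking $C_i=\{0\}$ with probability $u$ and $C_i=[0,\infty)$ otherwise. A step multiplies a positive number by $-s$ with probability $u$, and otherwise leaves it unchanged. It always multiplies a negative number by $-s$.

The indices in a string are distinct, so conditioning on its first step shows that the expectation of $T_t(1)$ is $\gamma_{m(t)}$. For every outcome, $T$ is positively homogeneous. If $T(1)>1$, the orbit of 1 would be unbounded. Thus $T(1)\le1$ for every outcome, and taking expectations gives the first inequality.

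For the second, take $C_i=\{0\}$ with probability $u$ and $C_i=\mathbf R$ otherwise. Now $T$ is multiplication by a number, which must exceed $-1$. The expectation of that number is the second sum in (12). ∎

**Theorem 2.3** *No common parameter $\theta\ge8$ is admissible for any design.*

**Proof.** Take $u=1/\theta$ in (11). Then $\gamma_1=0$ and $us^2=(\theta-1)^2/\theta\ge6$. All the $\gamma_L$ are therefore nonnegative, and $\gamma_L\ge6^{L/2}$ for even $L$. Hence

$$\gamma_L-(-2)^L\ge2\qquad\text{for all }L\ge1.$$

If $\theta$ were admissible, we could use the first inequality of (12) with $u=1/\theta$ and the second with $u=3/\theta$. Subtraction would give

$$\sum_t\omega_t\left(\gamma_{m(t)}-(-2)^{m(t)}\right)<2,$$

a contradiction. ∎

To reach the constant 4 we need more dimensions. In the next construction, the first step of every string overshoots in one distinguished coordinate, and no later step of the string changes that coordinate.

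**Theorem 2.4** *For every $\theta>4$ there is $\delta>0$, depending only on $\theta$, such that $\theta$ is not admissible for any design of load at most $\delta$.*

**Proof.** Suppose that $\theta$ is admissible. We derive a contradiction when the load is small. All constants below depend only on $\theta$.

*Long strings have little weight.* Since $s>\theta/2$, we can fix $u<1$ with $s\sqrt u>\theta/2$. The characteristic roots $r>0>r'$ of (11) satisfy $r+r'=1-u$ and $rr'=-us^2$. Thus $r>|r'|$ and $r>s\sqrt u>\theta/2$. Solving the recurrence gives

$$\gamma_L=\Lambda r^L+(1-\Lambda)(r')^L,\qquad\Lambda=\frac{r-su}{r-r'}>0.$$

The sequence $\gamma_L-\Lambda r^L/2$ is therefore bounded below. By (12), there is a constant $K_0$ with $\sum_t\omega_tr^{m(t)}\le K_0$.

If the load is at most $\delta$, splitting the strings at any length $N$ gives

$$\sigma:=\max_j\sum_{t:\,j\in I_t}\omega_t(\theta/2)^{m(t)}\le\delta\,(\theta/2)^N+K_0\left(\frac{\theta}{2r}\right)^N.\tag{13}$$

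We can make this bound as small as we wish by choosing first $N$ and then $\delta$.

*The sets.* Since $\theta>4$, we can fix $\rho$ with $1<\rho<(\theta-1)/3$. Define $\kappa>0$ by $\kappa^2=(1+\rho)/(\theta-1-\rho)$. Then

$$\frac{\theta\kappa^2}{1+\kappa^2}=1+\rho,\qquad\frac{1+\rho}{\kappa}>2\kappa\rho.\tag{14}$$

In $\mathbf R\times\mathbf R^m$, take the polyhedral cones

$$C_j=\{(\xi,z):\ z_j\ge\kappa|\xi|,\ \ z_j\ge z_l\text{ for all }l\}.$$

They all contain the origin. We follow a string from a point $(1,z)$ with $\|z\|_\infty\le\eta$, where $\eta>0$ is a small constant.

*The first step.* Let $j$ be the first index of the string, and put $\mu=(\kappa-z_j)/(1+\kappa^2)$. For $\eta<\kappa$, projection onto the half-space $\{z_j\ge\kappa\xi\}$ changes $\xi$ to $1-\kappa\mu$ and $z_j$ to $z_j+\mu$. As $\eta\to0$, both new values tend to positive constants. For small $\eta$ the projected point thus lies in $C_j$. Since the half-space contains $C_j$, this point is also the projection onto $C_j$.

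After relaxation, the two coordinates are

$$\xi'=1-\theta\kappa\mu,\qquad Z_1=z_j+\theta\mu.$$

By (14), they tend to $-\rho$ and $(1+\rho)/\kappa$ as $\eta\to0$. Put $\rho_0=(1+\rho)/2>1$ and $K=2(1+\rho)/\kappa$. Using the inequality in (14), fix $\eta$ so small that

$$\xi'\le-\rho_0,\qquad Z_1\ge2\kappa|\xi'|+3\eta,\qquad Z_1+\eta\le K\tag{15}$$

whenever $|z_j|\le\eta$.

*The later steps.* We claim that after $\ell$ steps of the string:

1. The first coordinate is $\xi'$, and the coordinates with unvisited indices are unchanged.
2. The coordinate with the last visited index has a value $Z_\ell\ge Z_1$, and $Z_\ell+\eta\le K(\theta/2)^{\ell-1}$.
3. The other visited coordinates lie in $[-Z_\ell,\eta]$.

This holds for $\ell=1$. Assume it for $\ell$. Let $l$ be the last visited index and $j$ the next one. By Assumption 2, $j$ is unvisited, so $|z_j|\le\eta$.

Projection onto the half-space $\{z_j\ge z_l\}$ replaces these two coordinates by their mean. By (15),

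$$\frac{Z_\ell+z_j}{2}\ge\kappa|\xi'|+\eta.$$

The resulting point lies in $C_j$, so it is the projection onto $C_j$. Relaxation leaves $\xi'$ unchanged and gives coordinate $j$ the value

$$Z_{\ell+1}=z_j+\tfrac\theta2(Z_\ell-z_j).$$

It follows that $Z_{\ell+1}\ge Z_\ell$ and $Z_{\ell+1}+\eta\le\frac\theta2(Z_\ell+\eta)$. Coordinate $l$ becomes $Z_\ell+z_j-Z_{\ell+1}$, which lies in $[-Z_{\ell+1},\eta]$. This proves the claim.

*Averaging.* By the claim, $T_t$ changes $z_j$ by at most $K(\theta/2)^{m(t)}$ if $j\in I_t$, and does not change it otherwise. Hence $T(1,z)=(\xi^+,z^+)$ satisfies

$$\xi^+\le-\rho_0,\qquad\|z^+\|_\infty\le\eta+K\sigma.$$

Using (13), choose $\delta$ so that $K\sigma\le(\rho_0-1)\eta$. Then $\|z^+\|_\infty\le\eta|\xi^+|$.

The map $T$ is positively homogeneous and commutes with $(\xi,z)\mapsto(-\xi,z)$. It therefore maps the region $\|z\|_\infty\le\eta|\xi|$ into itself, and multiplies $|\xi|$ there by at least $\rho_0$. The orbit of $(1,0)$ is unbounded, which contradicts admissibility. ∎

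The designs in (10) have load $5/(4m)$. Together with Theorem 2.4, they give the exact limiting bound.

**Corollary 2.5** *Taking the supremum over designs with any number of sets,*

$$\lim_{\delta\downarrow0}\ \sup\{\Theta:\text{ the design has load at most }\delta\}=4.$$

## 3. THE STRINGS NEEDED AT AND BEYOND THE VALUE TWO

The sequential design, the fully simultaneous design and every design whose strings partition the indices have at most $m$ strings. None of them allows a larger relaxation bound than the one in [5].

**Theorem 3.1** *(i) If $M\le m$, then no vector with all $\theta_i\ge2$ is admissible. In particular, $\Theta=2$.*

*(ii) Let $m\ge2$, and take the $m+1$ strings $(1),\ldots,(m),(1,2)$, with smallest weight $\omega$. Then all parameters satisfying $0<\theta_i\le2+\omega/32$ are admissible.*

**Proof.** (i) For a nonempty index set $J$, take $C_i=\{0\}$ if $i\in J$, and $C_i=\mathbf R$ otherwise. Then $C=\{0\}$, and $T$ is multiplication by

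$$\sum_t\omega_t\prod_{i\in I_t\cap J}(1-\theta_i).\tag{16}$$

The map $J\mapsto(|I_t\cap J|\bmod2)_{t=1}^M$ is linear from $\mathbf F_2^m$ to $\mathbf F_2^M$. If it is not injective, some nonempty $J$ meets every string evenly, and (16) is at least 1. If it is injective, then it is surjective because $M\le m$. Some $J$ then meets every string oddly, and (16) is at most $-1$. In neither case does the orbit of 1 tend to zero.

(ii) Put $\epsilon=\omega/32$ and $D_k=\max_t\|T_tx^{(k)}-x^{(k+1)}\|$. Comparing the strings $(1)$ and $(1,2)$ gives

$$\|R_2R_1x^{(k)}-R_1x^{(k)}\|\le2D_k.$$

The map $R_2-\mathrm{Id}$ is 3-Lipschitz, and $\|R_1x^{(k)}-x^{(k+1)}\|\le D_k$. Hence $\|R_2x^{(k+1)}-x^{(k+1)}\|\le5D_k$. Comparing the strings $(i)$ and $(2)$, we obtain

$$\|R_ix^{(k)}-x^{(k)}\|\le5D_{k-1}+2D_k,\qquad k\ge1.\tag{17}$$

For $c\in C$, inequality (3) and the bound $1-2/\theta_i\le\epsilon/2$ imply

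$$\|R_iy-c\|^2\le\|y-c\|^2+\tfrac\epsilon2\|R_iy-y\|^2.$$

Apply this along each string. Averaging subtracts the variance of the end-points, which is at least $\omega D_k^2$. Thus

$$\|x^{(k+1)}-c\|^2\le\|x^{(k)}-c\|^2+25\epsilon D_{k-1}^2+(6\epsilon-\omega)D_k^2.$$

The nonnegative quantity $\|x^{(k)}-c\|^2+25\epsilon D_{k-1}^2$ therefore decreases by at least $\epsilon D_k^2$ at step $k$. Consequently $D_k\to0$, and $\|x^{(k)}-c\|$ converges. By (17), the convergence test applies. ∎

When all $\theta_i=2$, the operators $R_i$ are reflections. Under the usual relative interior condition, we can then identify exactly the strings that work.

Represent each $I_t$ by a closed path with vertices $(t,0),\ldots,(t,m(t))$. The initial and final vertices of all the paths form a single vertex $o$. The undirected edge between $(t,\ell-1)$ and $(t,\ell)$ has label $i^t_\ell$. Let $\approx$ be the smallest equivalence relation on the vertices that obeys the following rule:

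> If $vv'$ and $ww'$ are edges with the same label, each read in either direction, and $v\approx w$, then $v'\approx w'$.

The strings *collapse* if $\approx$ has only one class. Repeatedly merging vertices according to the rule decides this in polynomial time. This is the folding procedure of Stallings [14], applied to generators of order two.

**Theorem 3.2** *Let all $\theta_i=2$. The following are equivalent.*

*(a) Whenever the relative interiors of the $C_i$ have a common point, every sequence generated by the scheme converges to a point of $C$.*

*(b) The same conclusion holds whenever the $C_i$ are linear subspaces.*

*(c) The strings collapse, and no index set meets every string in an odd number of elements.*

**Proof.** Clearly (a) implies (b).

Assume (b). An index set meeting every string oddly would make (16) equal to $-1$, so there is none. Let $X$ be the set of classes of $\approx$. The edges labeled $i$ define a partial involution of $X$, which we extend by fixing the remaining classes. Its permutation matrix on $\mathbf R^X$ is the reflection in a subspace $C_i$.

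Every $T_t$ fixes the coordinate vector of the class of $o$. If $|X|>1$, some edge leaves that class, so this vector is not in $C$. Hence $|X|=1$, which proves (c).

Assume (c), and translate a common relative interior point to the origin. Let $S_i$ be the reflection in the linear span of $C_i$. We have

$$\|R_iy\|^2=\|y\|^2-4\langle y-P_iy,P_iy\rangle\le\|y\|^2.$$

If equality holds, the functional $\langle y-P_iy,\cdot\rangle$ attains its maximum over $C_i$ at the relative interior point 0. It then vanishes on $C_i$, and so $R_iy=S_iy$.

Let $\Omega$ be the set of cluster points of an orbit. The norms of the iterates are nonincreasing, so $\Omega$ is nonempty and all its points have the same norm. Also $T\Omega\subseteq\Omega$. Strict convexity of the squared norm now shows that, for $x\in\Omega$, all the $T_tx$ equal $Tx$ and every step along every string preserves the norm. Therefore the linear maps $S_{i^t_{m(t)}}\cdots S_{i^t_1}$ all restrict to the same orthogonal operator $U$ on $V=\operatorname{span}\Omega$.

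Assign to the vertex $(t,\ell)$ the following set of maps from $V$ to $\mathbf R^n$:

$$\{S_{i^t_\ell}\cdots S_{i^t_1}U^k:\ k\in\mathbf Z\}.$$

At $o$ this is, consistently, the set of powers of $U$. The sets at the two ends of an edge labeled $i$ are exchanged by left multiplication by $S_i$. Equality of the assigned sets is thus an equivalence relation obeying the folding rule. Since the strings collapse, all these sets coincide. Every label occurs, so every $S_i|_V$ is a power of $U$.

The $S_i|_V$ are therefore commuting orthogonal involutions, and they have a common eigenbasis. Suppose that $U$ acted as $-1$ on one of its vectors. The indices $i$ for which $S_i$ acts as $-1$ on that vector would then meet every string oddly. This is excluded, so $U$ is the identity, and hence so is every $S_i|_V$.

It follows that every step of every string started at $x\in\Omega$ stays at $x$. Thus $\Omega\subseteq C$. The distance from the iterates to any point of $C$ is nonincreasing, so the orbit converges to a point of $C$. ∎

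The relative interior condition cannot be omitted. The strings $(1),(2,1),(3,1),(2,3)$ satisfy (c). For $C_1=[0,\infty)$ and $C_2=C_3=\{0\}$, however, each of them fixes the infeasible point 1.

## 4. DISCUSSION AND OPEN PROBLEMS

The closest earlier result is [5, Theorem 2.2]. Later work has extended string averaging in other directions, for example to variable strings and weights [7] and to modular schemes with infinitely many operators [2]. Reflections go back to Cimmino [8] and to Motzkin and Schoenberg [12]. Censor and Mansour [6] use strings of Douglas–Rachford operators, in which products of reflections are averaged with the identity.

Parameters above 2 also have precedents. The extrapolated methods of Pierra [13] and Combettes [9] compute a permissible step from the current projections. In the operator calculus of Bartz, Dao and Phan [3] and of Cegielski [4], a large parameter is offset by smaller ones or by an outer under-relaxation. We know of no earlier theorem for the unmodified scheme (2) that covers all consistent problems with every parameter fixed above 2.

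The graph design follows a long step by a short one, because $\frac34y+\frac14R_jy$ is a projection step with parameter $\theta_j/4$. This idea is familiar from gradient descent; see Grimmer [11] and Altschuler and Parrilo [1]. Theorem 2.1, however, needs more than firm nonexpansiveness. Replace every $P_i$ by the firmly nonexpansive map

$$y\mapsto y-\max\{-1,\min\{1,y\}\}$$

on $\mathbf R$, and take all $\theta_i=8/3$. Every graph design then exchanges $1$ and $-1$. The additional property of projections enters in (9): an average of projections onto $C_j$ is itself fixed by $P_j$.

The exclusion of repeated indices matters for the upper bounds. With one set and any $\theta>1$, the strings $(1)$ and $(1,1)$, weighted by $1-1/\theta$ and $1/\theta$, give $T=P_1R_1$. This reaches the set in one iteration.

Three questions remain open.

1. Without a restriction on the load, we have shown only that the supremum of $\Theta$ lies between 4 and 8. Is it 4?
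2. Is there a combinatorial criterion like Theorem 3.2(c) for all consistent problems, with no relative interior condition?
3. Our results concern convergence and make no claim about speed. On which problems do the longer steps repay the cost of the additional strings?
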